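# Nonlinear analysis of high-order charge-pump phase-locked loops: the pull-in range, Gardner's limit and the Egan conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the charge-pump phase-locked loop with an ideal phase-frequency detector and a filter of arbitrary order, made of an integrator and a stable strictly proper part. The model includes cycle slips and oscillator overload. For RC filters whose corner frequencies are far enough from the loop bandwidth, by an absolute factor that we do not compute, the pull-in range equals the hold-in range. In the third-order case its boundary is Gardner's stability limit. Under three explicit inequalities on a general filter we obtain a lower estimate of the pull-in range. It shows that the symmetric third-order design with phase margin at least 60° locks from every initial state if its bandwidth is at most one tenth of the reference frequency. Finally, the Egan conjecture, read as a statement on sufficiently high reference frequencies, is proved for strictly passive filters and for all third-order loops of this class, and is disproved by a fourth-order loop.

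## I. Introduction

A charge-pump phase-locked loop (CP-PLL) in a synthesizer or clock generator has to acquire lock from whatever state it is in at power-up. Its parameters are nevertheless chosen by small-signal rules. These include the sampling stability limit found by F. Gardner [1] and the rule of keeping the bandwidth below one tenth of the reference frequency. Such rules do not take into account wide pulses, cycle slips, or overload of the voltage-controlled oscillator (VCO).

Nonlinear theory has concentrated on the second-order loop, which has a closed-form map [2], [3]. Its local stability and cycles were studied in [4], [5]. Kuznetsov, Matveev, Yuldashev and Yuldashev [6] defined its hold-in and pull-in ranges, computed the first, and bounded the second from above. They also pointed out that a passive filter needs a shunt capacitor, which raises the order of the loop, and that higher orders lead to transcendental equations.

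For higher orders there are sampled linear models [1], [7], exact state equations [8], and stability boundaries computed from iterated responses [9]. Locking of particular designs has been verified numerically by reachability analysis [10] and by sum-of-squares certificates [11]. We know of no earlier analytical proof of global stability for a CP-PLL of order three or more.

Two questions are therefore open for these loops. The first is whether the hold-in and pull-in ranges coincide, a hypothesis recorded in [3]. The second is the conjecture of W. Egan [12] that a type 2 loop with an infinite hold-in range has an infinite pull-in range. For analog loops it was refuted in [13].

In this paper we consider an ideal detector and filters that consist of an integrator and a stable strictly proper part. Theorem 2 gives a lower estimate of the pull-in range under explicit inequalities on the filter. Theorem 3 gives the exact range for RC filters with sufficiently separated corner frequencies. Theorems 4 and 5 answer Egan's question for high reference frequencies.

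The proofs use an exact discrete time identity that does not require solving for the switching instants. For Theorem 4 we also borrow two known ideas: averaging of a pulse modulator by integration by parts [14], and positive realness as a stability condition for pulse and reset systems [14], [15].

## II. Mathematical model of the charge-pump phase-locked loop with a high-order filter

The reference has period $T$ and phase $t/T$, and the VCO has phase $\theta$. An *edge* of a signal occurs when its phase reaches an integer. The detector has a right-continuous state $\sigma\in\{-1,0,1\}$ and delivers the current $I_p\sigma$. A reference edge raises $\sigma$ by one unless $\sigma=1$. A VCO edge lowers it by one unless $\sigma=-1$. Simultaneous edges set it to zero.

The current is converted into the voltage $v_F$ by the filter
$$H(s)=\frac1{Cs}+H_0(s),\qquad C>0. \tag{1}$$
Throughout, $H_0$ is real, rational and strictly proper, with all poles in $\operatorname{Re}s<0$. Let $h_0$ be its impulse response and $x$ the state of a minimal realization. The order of the loop is $2+\dim x$. As in [3], the VCO stops when overloaded:
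$$\dot\theta=\max\{0,\ \omega_{\rm vco}^{\rm free}+K_{\rm vco}v_F\}.$$

Put $K=K_{\rm vco}I_p>0$ and
$$R=\int_0^\infty h_0\,dt,\quad \bar R=\int_0^\infty|h_0|\,dt,\quad \varepsilon=\frac1{KR^2C},\quad \kappa=K\int_0^\infty t|h_0|\,dt. \tag{2}$$
These numbers do not depend on $T$. In a usual design $KR$ is close to the angular loop bandwidth. Then $\varepsilon$ is roughly the ratio of the filter's zero to the bandwidth, and $\kappa$ is roughly the ratio of the bandwidth to the filter's nonzero poles. Denote
$$\alpha=KRT,\qquad A=K\bar RT,\qquad \beta=\frac{KT^2}{2C}=\frac{\varepsilon\alpha^2}2 .$$

Except in Appendix E, time is measured in reference periods. The model becomes
$$\dot u=2\beta\sigma,\qquad r=r_0+h*\sigma,\qquad \dot\theta=1+y,\qquad y=\max\{-1,\ u+r\}. \tag{3}$$
Here $u$ is the relative frequency error stored in the integrator, $h(t)=KT^2h_0(Tt)$, and the free response $r_0$ decays exponentially. We write $p^+=\max\{p,0\}$ and $p^-=\min\{p,0\}$, and $\{t\}$ is the fractional part of $t$.

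### A. Cycle slips and overload

Define the phase error by $\phi=\sigma+\{t\}-\{\theta\}$. Then $|\phi|<2$, and $|\phi|\le1$ immediately after every edge. Moreover,
$$\sigma=1\iff\phi>\{t\},\qquad\quad \sigma=-1\iff\phi\le\{t\}-1. \tag{4}$$

A reference edge that finds $\sigma=1$ is a *positive slip*. A VCO edge that finds $\sigma=-1$ is a *negative slip*. At a slip of sign $\varsigma$,
$$\varsigma\phi(t-)\ge1,\qquad \phi(t)=\phi(t-)-\varsigma. \tag{5}$$
Between slips $\phi$ is continuous and $\dot\phi=-y$. Thus $\phi$ cannot change sign without vanishing.

Overload is measured by $w=y-u-r\ge0$. Let
$$q(t)=\int_t^\infty h,\qquad \bar q(t)=\int_t^\infty|h|,\qquad \rho(t)=\int_t^\infty r_0+(q*\sigma)(t),\qquad \chi=\phi-\rho .$$
Since $\bar q(0)=A$ and $\int_0^\infty\bar q=\kappa$, we have $|r|\le A+o(1)$ and $|\rho|\le\kappa+o(1)$ as $t\to\infty$. Between slips,
$$\dot\rho=\alpha\sigma-r,\qquad \dot\chi=-(u+w)-\alpha\sigma. \tag{6}$$

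### B. Locked states

The *steady state* is $\phi=u=0$, $x=0$. A trajectory *locks* if it tends to this state. Since $H_0$ is strictly proper, there is no overload near the steady state.

A *pulse* is a maximal interval on which $\sigma\ne0$. Simultaneous edges that find $\sigma=0$ count as a positive pulse of zero width.

**Lemma 1.** *If the pulse widths tend to zero, then the trajectory locks. In particular, it locks if $\sigma$ eventually does not change sign and $u$ is bounded.*

*Proof.* We have $x\to0$, and $u$ varies by $o(1)$ over a period. The last VCO edge of one pulse and the first VCO edge of the next are $1+o(1)$ apart. Hence $u\to0$, slips cease, and $\phi\to0$. In the second statement $\int^\infty|\sigma|<\infty$. ∎

## III. Nonlinear discrete time CP-PLL model

Suppose that there are no slips after some instant, and include the effect of all earlier pulses in $r_0$. The $k$th pulse then lies between the reference edge $k$ and a VCO edge $t_k=k+p_k$, where $p_k=\phi(t_k)\in(-1,1)$. Let $u_k$ be the value of $u$ after this pulse, and put
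$$\rho_k=\int_{t_k}^\infty r_0+\sum_{j<k}\int_j^{t_j}q(t_k-\tau)\,d\tau,\qquad f(p)=\int_0^{p^+}(\alpha-q),\qquad w_k=\int_{t_k}^{t_{k+1}}w,$$
$$v_k=\tfrac12(u_{k-1}+u_k),\qquad e_k=\beta p_k^2-w_k,\qquad \tilde v_k=v_k-e_k,$$
$$B_k=(1+u_{k-1})p_k+\beta(p_k^+)^2+f(p_k)-\rho_k+\tfrac12u_{k-1},\qquad M_k=\tfrac12(B_k+B_{k+1}).$$

**Lemma 2.** *The following identities hold:*
$$u_k-u_{k-1}=2\beta p_k,\qquad B_{k+1}-B_k=-\alpha p_k-\tilde v_k, \tag{7}$$
$$M_k=\Big(1-\frac{\alpha+\beta}2+v_k\Big)p_k+f(p_k)+\frac\beta2p_k|p_k|-\rho_k-\frac{w_k}2. \tag{8}$$

*Proof.* The first identity is immediate. Integration of (6) gives
$$\chi(t_{k+1})-\chi(t_k)=-u_k(1+p_{k+1}-p_k)-\beta(p_k^-)^2-\beta(p_{k+1}^+)^2-\alpha(p_k^-+p_{k+1}^+)-w_k .$$
Substituting $\chi(t_k)=p_k-\rho_k+f(p_k)-\alpha p_k^+$ gives the second identity. Then (8) follows from $M_k=B_k-\frac12(\alpha p_k+\tilde v_k)$ and $u_{k-1}=v_k-\beta p_k$. ∎

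For $\alpha,\lambda>0$ consider the positive definite form
$$V_k=\frac12B_k^2+\frac\lambda2\Big(B_k+\frac{u_{k-1}}{\varepsilon\alpha}\Big)^2 .$$
By (7), the bracket has increment $-\tilde v_k$. Therefore
$$V_{k+1}-V_k=-\alpha M_kp_k-(1+\lambda)M_k\tilde v_k-\frac\lambda{\varepsilon\alpha}\tilde v_k(\tilde v_k+e_k). \tag{9}$$

## IV. Small-signal analysis and the hold-in range

**Definition 1** (after [6]). The *hold-in range* is the largest interval $0<T<T_{\text{hold-in}}$ on which the steady state is locally asymptotically stable.

We call (1) an *RC filter* if
$$H_0(s)=\sum_{j=1}^m\frac{R_j}{1+\tau_js},\qquad R_j>0,\quad \tau_j>0\ \text{distinct}. \tag{10}$$
This is the Foster form of the impedance of a resistor-capacitor network that blocks direct current and has a shunt capacitor. Let $T_G$ be the unique positive root of $\Gamma(T)=2$, where
$$\Gamma(T)=\frac{KT^2}{2C}+KT\sum_{j=1}^mR_j\tanh\frac T{2\tau_j}. \tag{11}$$

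**Theorem 1.** *For an RC filter the steady state is exponentially stable if $T<T_G$ and unstable if $T>T_G$. Thus $T_{\text{hold-in}}=T_G$.*

For $m=1$ this is Gardner's third-order limit [1]. The extension to all $m$ uses the standard sampled model [7] and is given in Appendix B.

## V. The pull-in range and non-local analysis

**Definition 2** (after [6]). The *pull-in range* is the largest interval $0<T<T_{\text{pull-in}}$ within the hold-in range on which every trajectory locks.

### A. The pull-in range estimate

**Theorem 2.** *Let the filter (1) satisfy*
$$\bar R<1.2R,\qquad \varepsilon<\tfrac13,\qquad \kappa<\tfrac14. \tag{12}$$
*Then*
$$T_{\text{pull-in}}\ge\frac{0.63}{K_{\rm vco}I_p\bar R}.$$

The proof is in Appendix C. For an RC filter, the inequality $\tanh(\xi/2)\ge1-1/\xi$ gives
$$\Gamma\ge\alpha-\kappa. \tag{13}$$
Under (12) its pull-in range therefore satisfies $0.63\le KR\,T_{\text{pull-in}}<2.25$.

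**Corollary (the one-tenth rule).** *Consider the symmetric third-order design*
$$\frac{KH(s)}s=\frac{\omega_c^2}{ns^2}\cdot\frac{1+ns/\omega_c}{1+s/(n\omega_c)}$$
*with phase margin at least $60^\circ$, that is, $n\ge2+\sqrt3$. If $\omega_c\le\frac1{10}\cdot\frac{2\pi}T$, then the steady state is globally asymptotically stable.*

*Proof.* Here $K\bar R=KR=\omega_c(1-n^{-2})$, $\varepsilon=n^{-1}(1-n^{-2})^{-2}<0.312$ and $\kappa=n^{-1}(1-n^{-2})<0.249$. Also $2\pi/10<0.63$. ∎

Theorem 2 also applies to filters with additional low-pass sections,
$$H(s)=\frac{1+\tau_zs}{Cs\prod_j(1+\tau_js)},\qquad \tau_j>0 .$$
Put $\tau=\sum\tau_j$. Then $Ch_0(t)=\tau_z\ell(t)-\int_t^\infty\ell$, where $\ell$ is a probability density with mean $\tau$ and second moment at most $2\tau^2$. Hence (12) holds if
$$\tau_z>11\tau,\qquad \frac3{(\tau_z-\tau)^2}<\frac KC<\frac1{4\tau(\tau_z+\tau)} .$$

### B. The exact pull-in range

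**Theorem 3.** *There is an absolute constant $\delta>0$ such that, for every RC filter of any order with $\varepsilon\le\delta$ and $\kappa\le\delta$,*
$$T_{\text{pull-in}}=T_{\text{hold-in}}=T_G .$$

The proof is in Appendix D. The theorem does not assume that the bandwidth is small compared with the reference frequency. Near $T_G$ we have $\alpha\approx2$, and wide negative pulses stop the VCO. Even so, these loops have no hidden oscillations in the sense of [16] anywhere in the hold-in range.

### C. The Egan conjecture

Sampling removes low reference frequencies from the hold-in range, as [6] and Theorem 1 show. We therefore call a range *infinite* if it contains all sufficiently high frequencies. The Egan conjecture then reads
$$T_{\text{hold-in}}>0\ \Longrightarrow\ T_{\text{pull-in}}>0. \tag{14}$$

**Theorem 4.** *Let the filter (1) be strictly passive: $\operatorname{Re}H_0(i\omega)>0$ for all real $\omega$. Then $T_{\text{pull-in}}>0$ for every $K>0$. In particular, this holds for every RC filter. Moreover, (14) holds for every third-order loop with a filter (1).*

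**Theorem 5.** *Let $d=2.55-1.5e^{\pi/10}=0.4963\ldots$ and*
$$KH(s)=\frac{(5.06-d)s^2+1.004s+4.0501}{s(s^2+0.4s+d)}. \tag{15}$$
*For every sufficiently small $T$, the steady state of this fourth-order loop is exponentially stable, while all trajectories from some nonempty open set slip infinitely often. Thus (14) is false in general.*

Both theorems are proved in Appendix E.

## VI. Conclusions

For RC filters with small $\varepsilon$ and $\kappa$, the small-signal limit is the exact boundary of global stability. Under the explicit conditions (12), the one-tenth rule guarantees lock from every state. At high reference frequencies strict passivity suffices for global stability, whereas local stability does not.

We have not computed $\delta$, and we do not know whether Theorem 3 holds for all RC filters satisfying (12). Detector dead zone, current mismatch and an upper limit of the VCO tuning range are not included in the model.

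## Appendix A. An ultimate bound on the frequency error

**Lemma 3.** *Let $\alpha>0$. Suppose that either $A<1$, or $h\ge0$ and $\kappa<1$. Then every trajectory satisfies*
$$\limsup_{t\to\infty}|u|\le\min\{A,\kappa\}+\varepsilon\alpha(1+\alpha)(4+3\kappa).$$

*Proof.* A *run* is a maximal sequence of pulses of one sign. In the gap between two runs $\sigma=0$, and the gap has length at most one. Hence $\int|r|\le\eta:=\min\{A,\kappa\}+o(1)<1$ over the gap.

The gap before a positive run is a full period with no VCO edge inside, so there $u\le\eta$. The gap before a negative run is a full VCO cycle. Hence $1\le(1+u)^++\eta$ there, and $u\ge-\eta$.

On the part of a positive run where $u\ge0$, we have $\dot\chi\le-\alpha\sigma$, and slips decrease $\chi$. Thus $\alpha\int|\sigma|\le4+2\kappa+o(1)$ on this part. If $A<1$, then eventually $u\le0$ implies $u+w\le0$. The same bound then holds on the part of a negative run where $u\le0$.

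If $h\ge0$, put $\vartheta=1/(1+\alpha)$. Eventually $\vartheta|r|\le1$, so $y\le u^++\vartheta r+r^+$. On an interval $I$ where $\sigma\le0$ we have $\int_Ir^+\le\kappa+o(1)$. Together with $r=\alpha\sigma-\dot\rho$ this gives
$$\int_Iy\le\int_I(u^+-\vartheta\alpha|\sigma|)+3\kappa+o(1). \tag{16}$$
All slips in $I$ are negative, so $\int_Iy\ge-4$. If also $u\le0$ on $I$, then $\vartheta\alpha\int_I|\sigma|\le4+3\kappa+o(1)$.

If there are infinitely many runs, the claim follows from $\dot u=\varepsilon\alpha^2\sigma$. Otherwise $u$ is eventually monotone and bounded, and Lemma 1 applies. ∎

## Appendix B. Proof of Theorem 1

Sample the state $\xi=(\phi,u,x)$ at half-integer times. For small $\xi$ we have $\dot\phi=O(|\xi|)$ throughout the next period, so $p_k=\phi(k)+O(|\xi|^2)$. The pulse acts as an impulse of weight $p_k$ at time $k$, up to $O(p_k^2)$. The period map is therefore $J\xi+O(|\xi|^2)$, and the theorems on stability and instability by the first approximation apply.

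Put $\alpha_j=KR_jT$ and $a_j=e^{-T/\tau_j}$. A unit impulse advances the VCO phase by $2\beta n+\alpha-q(n)$ after $n$ periods, where $q(n)=\sum\alpha_ja_j^n$. Hence the characteristic polynomial of $J$ is $(z-1)^2\prod_j(z-a_j)\,\Phi(z)$, with
$$\Phi(z)=1+\frac{2\beta z}{(z-1)^2}+\sum_j\alpha_j\Big(\frac1{z-1}-\frac{a_j}{z-a_j}\Big).$$

The point $z=1$ is not a root, and $\Phi(-1)=1-\Gamma/2$. For $z=e^{i\nu}$ with $0<\nu<\pi$,
$$\operatorname{Im}\Phi=-\sin\nu\sum_j\alpha_j\Big(\frac1{|z-1|^2}-\frac{a_j}{(1-a_j)^2+a_j|z-1|^2}\Big)\neq0 .$$

If $\Gamma>2$, there is a root in $(-\infty,-1)$. If $\Gamma<2$, no root meets the unit circle as $K$ decreases to zero. For small $K$, $m$ roots are close to the $a_j$. The other two satisfy $z-1=O(\sqrt K)$ and
$$z^2-(2-\alpha-2\beta)z+1-\alpha=O(K^2).$$
This quadratic has complex roots whose distance apart is of order $\sqrt K$. Hence $|z|=\sqrt{1-\alpha}+O(K^{3/2})<1$. ∎

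**Remark.** If $m=1$ and $R_1<0$, the same argument gives two roots outside the unit circle whenever $\Gamma<2$. In that case $T_{\text{hold-in}}=0$.

## Appendix C. Proof of Theorem 2

Let $A<0.63$. We consider only times so late that
$$|\rho|<\tfrac14,\qquad |r|\le A_1:=\min\{1.2\alpha,\ 0.63\}.$$
Then $\hat u=u+w$ equals $u$ if $u\ge-0.37$, and lies in $[u,-0.37]$ otherwise. Note that $2\beta<\alpha$. Between slips, the function $Y=u+\varepsilon\alpha\chi$ satisfies
$$\dot Y=-\varepsilon\alpha\hat u. \tag{17}$$

### A. Periodic barriers

**Lemma 4.** *Let $0<\gamma\le\frac12$ and $\phi(t_*)=0$. After $t_*$, as long as $|u|\le\gamma\alpha$, there are no slips and*
$$-\tfrac14-\gamma\le\chi\le\tfrac14+\gamma+\alpha\gamma(1-\gamma).$$

*Proof.* Define two continuous 1-periodic functions.

- The function $\overline\chi$ has slope $\alpha(\gamma-1)$ on $[0,\gamma]$ and slope $\alpha\gamma$ on $[\gamma,1]$. Its minimum is $\frac14+\gamma$.
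- The function $\underline\chi$ has slope $-\alpha\gamma$ on $[0,1-\gamma]$ and slope $\alpha(1-\gamma)$ on $[1-\gamma,1]$. Its minimum is $-\frac14-\gamma$, so $\underline\chi\le-\frac14$.

At $t_*$ we have $\underline\chi<\chi<\overline\chi$. If $\chi>\overline\chi$, then $\phi>\gamma$. By (4), $\sigma\ge0$, with $\sigma=1$ when $\{t\}\le\gamma$. Thus $\chi-\overline\chi$ does not increase.

If $\chi<\underline\chi$, then $\phi<0$, and $\phi<\{t\}-1$ when $\{t\}\ge1-\gamma$. Thus $\underline\chi-\chi$ does not increase. Hence $\underline\chi\le\chi\le\overline\chi$ up to the first slip.

That slip cannot be negative, because $\chi+\rho>-1$. A positive slip at time $n+1$ requires $\sigma=1$ on $[n,n+1)$. Then $\chi$ decreases there, and the left limit of $\phi$ at $n+1$ is less than $\overline\chi(\gamma)+\frac14\le1$. This contradicts (5). ∎

### B. Capture

Call $t_*$ a *capture instant* if $\phi(t_*)=0$ and $|Y(t_*)|\le5\alpha/12$.

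**Lemma 5.** *After a capture instant, $|u|<\alpha/2$ and there are no slips and no overload.*

*Proof.* The bound holds at $t_*$. While it holds, Lemma 4 excludes slips and gives $|\chi|<1$. If $|Y|>5\alpha/12$, then $u$ has the sign of $Y$, and $|Y|$ decreases by (17). So $|Y|\le5\alpha/12$ persists.

The value $|u|$ grows only when $\sigma$, and hence $\phi$, has the sign of $u$. At such times $|u|\le|Y|+\varepsilon\alpha/4\le(5+3\varepsilon)\alpha/12<\alpha/2$. Finally, $\alpha/2+A_1<1$ excludes overload. ∎

**Lemma 6.** *A trajectory that does not lock has arbitrarily late zeros of $\phi$ and has a capture instant.*

*Proof.* If $\phi$ has no late zeros, then $u$ is eventually monotone. It is bounded, since otherwise $\phi$ would be driven to zero. The trajectory then locks by Lemma 1.

So suppose that $\phi$ has arbitrarily late zeros and that none is a capture instant. Then $|u|>\alpha/3$ at each of them. We derive a contradiction.

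*Step 1: $u$ does not vanish.* Let $u(t_0)=0$ and $\phi(t_0)>0$; the other sign is symmetric. We claim that $\chi(t_0)\le\frac54$. This is clear if $\sigma(t_0)=0$. If $\sigma(t_0)=1$, the bound held just after the last edge. Since then $|u|\le2\beta<\alpha$, so $\chi$ has decreased.

Up to the next zero $t_*$ of $\phi$ we have $u\ge0$, and $Y$ does not increase, even at slips. Hence $-\alpha/12\le Y(t_*)\le5\alpha/12$, and $t_*$ would be a capture instant.

The function $u$ is monotone on each *excursion*, that is, on each component of $\{\phi\ne0\}$. So eventually $\varsigma u>\alpha/3$ for a fixed sign $\varsigma$.

After a zero of $\phi$ we then have $\varsigma\chi\le\frac14$. Indeed, above this level $\varsigma\phi>0$ and $\varsigma\dot\chi<0$, while a slip of sign $-\varsigma$ leaves $\varsigma\phi\le0$. Consequently $\varsigma\phi<\frac12$, and all slips have sign $-\varsigma$. There are infinitely many slips, since otherwise (17) gives $\varsigma Y\to-\infty$.

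Enumerate the excursions that contain or end in a slip. Let $U_i$ be the value of $|u|$ at the end of the $i$th one. Let $U_i+2\beta L$ be the maximum of $|u|$ between that instant and the start of the next one. Put $m=U_i$ if $\varsigma=1$, and $m=\min\{U_i,0.37\}$ if $\varsigma=-1$.

*Step 2: the gain between these excursions satisfies*
$$L\le\frac1{2(\alpha+2m)}. \tag{18}$$
Assume $L>0$. The maximum is first attained at the end $t''$ of a pulse of sign $\varsigma$. Let $t'$ be the last earlier instant with $|u|=U_i$. On $[t',t'']$ we have $\varsigma\hat u\ge m$ and $\int\varsigma\sigma=L$.

Let $\Lambda(t)=\operatorname{dist}(t,\mathbb Z)$. By (4) and $\varsigma\phi<\frac12$, pulses of sign $\varsigma$ lie where $\dot\Lambda=\varsigma$. Hence $2\varsigma\sigma\le1+\varsigma\dot\Lambda$. With $\Theta=\chi-m\Lambda$, equation (6) gives
$$(\alpha+2m)L\le\varsigma\Theta(t')-\varsigma\Theta(t'').$$
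We show that the right-hand side is at most $\frac12$.

Let $\varsigma=1$. The positive excursion containing $t''$ starts where $y\le0$, so $u\le A_1$ at its start. By (17), $u(t'')\le A_1+\varepsilon\alpha/2<1$, and hence $m<1$. Since $\phi(t'')=\Lambda(t'')$, we get $\Theta(t'')\ge-\frac14$. Also $\Theta(t')\le\chi(t')\le\frac14$.

Let $\varsigma=-1$. Then $t''$ is an integer and $\phi(t'')\le0$, so $\Theta(t'')\le\frac14$. Let $t^\circ$ be the first instant with $\sigma\le0$ in the period containing $t'$. It is an integer or the end of a positive pulse. In both cases $\chi(t^\circ)\ge\{t^\circ\}-\frac14$. With $l=\int_{t^\circ}^{t'}|\sigma|$,
$$\chi(t')-\chi(t^\circ)\ge(m-2\beta l)(t'-t^\circ)+\alpha l\ge m(t'-t^\circ).$$
Thus $\chi(t')\ge m\{t'\}-\frac14$ and $\Theta(t')\ge-\frac14$. This proves (18).

*Step 3: the loss in the next excursion.* On that excursion $|u|$ does not increase, so $|y|\le W:=U_i+2\beta L+A_1$. Let $n$ be the first integer not earlier than its first slip. Before this slip, $|\phi(t)|\ge1-W(n-t)$. In particular, the excursion starts no later than $n-1/W$.

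If $\varsigma=1$, then (4) gives $\sigma(t)=-1$ for all $t<n$ with $W(n-t)\le\{t\}$. By convexity, this set has measure
$$\sum_{j\ge1}\Big(1-\frac{jW}{1+W}\Big)^+\ge\frac{1+W}{2W}-\frac12=\frac1{2W}.$$

If $\varsigma=-1$, then $\sigma=1$ on $[n-1,n)$, so $\int|\sigma|\ge1$. If moreover $W<1$, then $\sigma(t)=1$ for all $t<n$ with $W(n-t)<1-\{t\}$. This set has measure
$$\sum_{j\ge0}\Big(1-\frac{jW}{1-W}\Big)^+\ge\frac{1-W}{2W}+\frac12=\frac1{2W}.$$
In every case $\int|\sigma|\ge1/(2W)$ over the excursion.

*Step 4: comparison.* If $m=U_i$, then $U_i>\alpha/3$ and (18) give $2\beta L\le\alpha/10$. Hence
$$U_i-U_{i+1}\ge\beta\Big(\frac1{U_i+1.3\alpha}-\frac1{U_i+4\alpha/3}\Big)>0 .$$
Otherwise $\varsigma=-1$ and $m=0.37$. Then $L<0.68$ and $U_i-U_{i+1}\ge2\beta(1-0.68)$. So the positive numbers $U_i$ decrease by amounts bounded away from zero, which is impossible. ∎

### C. Refined frequency bounds

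Suppose that some trajectory does not lock. By Lemmas 5 and 6, it eventually has no slips and no overload. Put
$$\gamma_\pm=\limsup_{t\to\infty}\,(\pm u/\alpha)^+,\qquad \gamma=\max\{\gamma_+,\gamma_-\}\le\tfrac12 .$$

If $u$ eventually keeps its sign, then $\int^\infty|u|<\infty$ by (17). As $u$ is Lipschitz, $\gamma=0$.

Otherwise let $t_0$ be the last zero of $u$ before $t$, and let $\varsigma=\operatorname{sign}u(t)$. Whenever $|u|$ is growing, (17) gives $|u(t)|\le\varepsilon\alpha(\varsigma\chi(t_0)+\frac14)$. Applying Lemma 4 at late zeros of $\phi$ and passing to the limit, we get
$$3\gamma_+\le\tfrac12+\gamma+0.63\gamma(1-\gamma),\qquad 3\gamma_-\le\tfrac12+\gamma .$$
Thus $0.63\gamma^2+1.37\gamma\le0.5$, so $\gamma<0.32$ and $\gamma_-<0.2734$. In both cases, eventually
$$-0.1725\le u\le0.202,\qquad \dot\theta\le1.84. \tag{19}$$

### D. Convergence and local stability

Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $\ell^2$ norm and scalar product over $k_0\le k\le N$, where $k_0$ is large and fixed. The symbol $O(1)$ denotes a quantity bounded in $N$.

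By (19), $t_{k+1}-t_k\ge\Delta:=1/1.84$. We claim that, for $n=k-j\ge1$, the mean of $\bar q(t_k-\tau)$ over pulse $j$ is at most
$$\kappa_n=\frac1\Delta\int_{(n-1)\Delta}^{n\Delta}\bar q .$$
For a positive pulse this follows from $t_k-\tau\ge n\Delta$. A negative pulse is an initial part of $[t_j,t_{j+1}]$. As $\bar q$ is nonincreasing, the mean over the pulse is at most the mean over that interval, which is at most $\kappa_n$.

Since $\sum\kappa_n=1.84\kappa<0.46$, Young's inequality gives
$$\|\rho\|^2\le0.46^2\|p\|^2+O(1). \tag{20}$$

We have $\beta<0.0662$ and $\alpha-q(t)=\int_0^th\in[\frac{\alpha-A}2,\frac{\alpha+A}2]$. Hence (8) and (19) give
$$M_k=\mu_kp_k-\rho_k,\qquad 0.479\le\mu_k\le1.52 .$$
Take $\lambda=1$ in (9) and maximize over $\tilde v_k$. With $\nu_k=\alpha p_k/4$, so that $|\nu_k|\le0.1575$, we obtain
$$V_k-V_{k+1}\ge\alpha\big[M_kp_k-\varepsilon(M_k+\nu_kp_k)^2\big].$$
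Since $\varepsilon<\frac13$,
$$\begin{aligned}\frac3\alpha(V_k-V_{k+1})&\ge\big(\tfrac94-3\nu_k\big)p_k^2-\big((\tfrac32-\mu_k-\nu_k)p_k+\rho_k\big)^2\\&\ge\Big(\frac94-3\nu_k-\frac{(1.5-\mu_k-\nu_k)^2}{0.7}\Big)p_k^2-\frac{\rho_k^2}{0.3}.\end{aligned}$$
The coefficient of $p_k^2$ is concave in $(\mu_k,\nu_k)$. It exceeds $0.71$ at the four corners of their rectangle, and hence throughout it. On the other hand, $0.46^2/0.3<0.706$. Summing and using (20),
$$V_{N+1}+0.001\,\alpha\|p\|^2\le O(1). \tag{21}$$
So $p_k\to0$, and the trajectory locks by Lemma 1. This contradiction shows that all trajectories lock.

Finally, let the initial state $\xi_0$ be small. While the state stays small, the derivation of (21) applies from the first pulse on, with $O(|\xi_0|^2)$ on the right. Hence $p_k$ and $u_k$, and with them $\phi$ and $x$, remain $O(|\xi_0|)$ for all time. The steady state is Lyapunov stable. ∎

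## Appendix D. Proof of Theorem 3

Let $\Gamma<2$. By Theorem 1 it remains to show that all trajectories lock. By Theorem 2 and (13) we may assume $0.6\le\alpha\le2+\delta$. Then $\beta=O(\delta)$. Here and below the constants in $O(\delta)$ are absolute. The function $h$ is positive and decreasing.

### A. The pulses become short

By Lemma 3, eventually $|u|\le U=O(\delta)$. By Lemma 1 we may assume that $\phi$ has arbitrarily late zeros. Put $\gamma=U/(\vartheta\alpha)$, where $\vartheta=1/(1+\alpha)$.

Consider a late slip-free interval $I$ on which $|\phi|>\gamma$. By (4), $\int_I|\sigma|\ge\gamma(|I|-1)$. The increase of $|\phi|$ over $I$ is at most
$$\int_I(U-\vartheta\alpha|\sigma|)+4\delta\le U+4\delta .$$
This follows from (6) if $\phi>0$ and from (16) if $\phi<0$. Therefore $|\phi|\le\gamma+U+4\delta$ after a late zero. Slips cease, and $p_k=O(\delta)$.

### B. Overload and filter memory

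On $[t_k,t_{k+1}]$, the pulses before the $k$th contribute at most $q(\frac12)\le2\kappa$ to $|r|$. The contribution of pulse $k+1$ to $r$ is nonnegative. Hence $w_k=0$ if $p_k\ge0$.

If $p_k<0$, the contribution $r_k$ of pulse $k$ satisfies $|r_k|\le\alpha$ and $\int|r_k|\le\alpha|p_k|$. Also $w\le(|r_k|-1+O(\delta))^+$. Bounding this convex function by its chord on $[0,\alpha]$ gives
$$w_k\le\big((\alpha-1)^++O(\delta)\big)|p_k^-|. \tag{22}$$

Set $p_j=0$ for the pulses already included in $r_0$. By the mean value theorem,
$$\rho_k=\sum_{n\ge1}q(n)p_{k-n}+\zeta_k,\qquad |\zeta_k|\le2\sum_{n\ge1}h(n-\tfrac12)(p_k^2+p_{k-n}^2)+\Big|\int_{t_k}^\infty r_0\Big|, \tag{23}$$
and $\sum_nh(n-\frac12)\le4q(\frac14)\le16\kappa$.

Put $z_k=p_k+p_{k-1}$. This sequence vanishes on the alternating mode, which loses stability at $T_G$. With $\alpha_j,a_j$ from Appendix B, let
$$d_n=\sum_j\frac{\alpha_ja_j^{n+1}}{1+a_j},\qquad d_n'=\sum_j\frac{\alpha_ja_j^{n+2}}{(1+a_j)^2}\qquad(n\ge0).$$
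Both sequences have sum at most $\kappa$. For $n\ge1$ we have $d_n+d_{n-1}=q(n)$ and $d'_n+d'_{n-1}=d_n$. Thus
$$\sum_{n\ge1}q(n)p_{k-n}=-d_0p_k+(d*z)_k,\qquad (d*z)_k=(d_0-d_0')z_k+\eta_k+\eta_{k-1},$$
where $\eta=d'*z$. Now $\langle p,z\rangle=\frac12\|z\|^2+O(1)$, and $\sum p_k(\eta_k+\eta_{k-1})=\sum z_{k+1}\eta_k+O(1)$. Consequently
$$|\langle p,d*z\rangle|\le2\kappa\|z\|^2+O(1). \tag{24}$$

Formula (8) becomes $M=D+\Xi$, where
$$D_k=\mu p_k+f(p_k)-\tfrac12w_k,\qquad \Xi_k=v_kp_k+\tfrac\beta2p_k|p_k|-(d*z)_k-\zeta_k,$$
$$\mu=1-\frac{\alpha+\beta}2+d_0=1-\frac\Gamma2>0 .$$
All three terms of $D_k$ have the sign of $p_k$ or vanish. This is why the estimates below hold up to the linear stability limit.

### C. Summation

Put
$$E=\langle p,D\rangle+\|\tilde v\|^2,\qquad S=\sum|p_k|^3+\|z\|^2 .$$
We write $P\lesssim Q$ if $P\le cQ+O(1)$ with an absolute constant $c$.

Each term of $D_k$ is bounded by an absolute multiple of $|p_k|$. Therefore $\|D\|^2+\|w\|^2\lesssim E$. Since $\sum p_k^4\lesssim\delta S$, we also have $\|v\|^2\lesssim E+\delta S$. Then (23), (24) and the Cauchy–Schwarz and Young inequalities give
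$$\|\Xi\|^2\lesssim\delta(E+S),\qquad |\langle p,\Xi\rangle|\lesssim\sqrt\delta\,(E+S).$$

Sum (9) with $\lambda=\varepsilon\alpha$. As $V_k$ is bounded,
$$\sum\big[\alpha D_kp_k+\tilde v_k(D_k-w_k)+\tilde v_k^2\big]=-\alpha\langle p,\Xi\rangle-\langle\tilde v,\ \Xi+\varepsilon\alpha M+\beta p^2\rangle+O(1)\lesssim\sqrt\delta\,(E+S). \tag{25}$$

For small $\delta$ we have $(D_k-w_k)^2\le3.6\,\alpha D_kp_k$. If $p_k\ge0$, this follows from $w_k=0$ and $D_k\le(1+\frac\alpha2+O(\delta))p_k$. If $p_k<0$, then $|D_k-w_k|\le3|D_k|$, and (22) gives
$$|D_k-w_k|=\mu|p_k|+\tfrac32w_k\le\big(1-\tfrac\alpha2+\tfrac32(\alpha-1)^++O(\delta)\big)|p_k|\le\big(\tfrac76\alpha+O(\delta)\big)|p_k| .$$
Since $3.6<4$, the left side of (25) is at least a positive absolute multiple of $E$. Thus
$$E\lesssim\sqrt\delta\,(E+S). \tag{26}$$

It remains to bound $S$. By (7),
$$\alpha z_{k+1}=2(M_k-M_{k+1})-\tilde v_k-\tilde v_{k+1},$$
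so $\|z\|^2\lesssim E+\delta S$. For $0<p\le1$, monotonicity of $h$ gives
$$\frac{f(p)}{p^2}=\int_0^1(1-\tau)h(p\tau)\,d\tau\ge f(1)\ge\alpha-\kappa\ge\frac12 .$$
Hence $\sum(p_k^+)^3\le2E$. Moreover, $|p_k^-|\le p_{k-1}^++|z_k|$. It follows that $S\lesssim E+\delta S$.

Together with (26), this gives $E+S\lesssim\sqrt\delta\,(E+S)$. For a sufficiently small absolute $\delta$, the sum $E+S$ is therefore bounded in $N$. Thus $p_k\to0$, and Lemma 1 completes the proof. ∎

## Appendix E. Proofs of Theorems 4 and 5

### A. Reduction to a linear system with resets

We return to the original time. Let $X=(\phi,u/T,x)$, and let $\mathbf e$ be the first coordinate vector. Outside overload and between slips,
$$\dot X=FX+G(\sigma-\phi).$$
Here $F$ is the matrix of the classical linear loop. Neither $F$ nor $G$ depends on $T$, and $\mathbf e^\top G=\mathbf e^\top F\mathbf e=0$. The function $g(t)=\mathbf e^\top e^{Ft}\mathbf e$ has Laplace transform $1/(s+KH(s))$.

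Put $\Psi(\theta)=\frac12\{\theta\}(1-\{\theta\})$ and $\psi(t)=\Psi(t/T)-\Psi(\theta(t))$. Then $|\psi|\le|\phi|/2$. Differentiation gives
$$\sigma-\phi=T\dot\psi+T\big(\{\theta\}-\tfrac12\big)\dot\phi .$$
The vector $Z=X-TG\psi$ has first coordinate $\phi$. Outside overload, for $T\le1$, it satisfies
$$\dot Z=FZ+O(T|Z|),\qquad Z\mapsto Z-\varsigma\mathbf e\ \text{ at a slip of sign }\varsigma. \tag{27}$$

Overload is impossible while $T|Z|$ is small. If $F$ is Hurwitz and $T$ is small, a quadratic Lyapunov function shows that $Z$ decays exponentially as long as there are no slips and no overload. In particular, the steady state is then exponentially stable.

### B. Proof of Theorem 4

By the minimum principle, $\operatorname{Re}(s+KH(s))>0$ for $\operatorname{Re}s\ge0$, $s\ne0$. The integrator excludes a characteristic root at $s=0$. Hence $F$ is Hurwitz.

The Fourier transform of $g(|t|)$ is $2\operatorname{Re}\,(i\omega+KH(i\omega))^{-1}\ge0$, so this function is positive definite. Since $g(0)=1$, for any instants $t_1<\dots<t_N$ and any signs $\varsigma_j$ we have
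$$\sum_{i<j}\varsigma_i\varsigma_jg(t_j-t_i)\ge-\frac N2. \tag{28}$$

Since $R=H_0(0)>0$, Lemma 3 applies for small $T$. It shows that $|Z|$ is eventually bounded by a constant independent of $T$ and of the trajectory. So overload ceases.

Suppose that infinitely many slips follow, at instants $t_j$ with signs $\varsigma_j$. By (5), (27) and variation of constants,
$$1\le\varsigma_j\phi(t_j-)=-\sum_{i<j}\varsigma_i\varsigma_jg(t_j-t_i)+O(T)+o(1),\qquad j\to\infty .$$
Take $T$ so small that the term $O(T)$ is at most $\frac14$. Summing over $j\le N$ and using (28) gives $N\le\frac34N+o(N)$, a contradiction. So slips cease and $Z\to0$.

For a third-order loop, $H_0=R/(1+\tau s)$ with $R\ne0$. If $R>0$, the filter is strictly passive. If $R<0$, then $T_{\text{hold-in}}=0$ by the remark in Appendix B. In both cases (14) holds. ∎

### C. Proof of Theorem 5

Put $c=0.1$ and $a=e^{-\pi c}=0.7304\ldots$, so that $d=\frac52+5c^2-\frac3{2a}$. For the filter (15),
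$$\frac1{s+KH(s)}=\frac{s(s^2+4cs+d)}{((s+c)^2+1)((s+c)^2+4)} .$$
Thus $F$ has eigenvalues $-c\pm i$ and $-c\pm2i$, and the steady state is exponentially stable for small $T$. The matrix $P=e^{\pi F}$ has eigenvalues $\pm a$, each with a two-dimensional eigenspace.

*A periodic orbit of the reset system.* Let $Z_*=-(I+P)^{-1}\mathbf e$ and $\phi_*(t)=\mathbf e^\top e^{Ft}Z_*$. Partial fractions give
$$\phi_*(t)=e^{-ct}\Big[\frac{\cos t-\cos2t}{2a}+(b_1-b_2\cos t)\sin t\Big],$$
$$b_1=\frac{c(1+d-3c^2)}{3(1-a)}=0.181\ldots,\qquad b_2=\frac{c(4+d-3c^2)}{3(1+a)}=0.086\ldots$$
On $[0,\pi]$ we have $\phi_*\le\frac9{16a}+b_1+\frac{b_2}2<1$. Furthermore,
$$-\phi_*(\pi-\tau)=e^{c\tau}\Big[\frac{\cos\tau+\cos2\tau}2-a(b_1+b_2\cos\tau)\sin\tau\Big].$$
The bracket is nonpositive for $\pi/3\le\tau\le\pi$ and is at most $1-0.13\tau$ for $0\le\tau\le\pi/3$. Hence $|\phi_*|<1$ on $[0,\pi)$, while $\phi_*(\pi)=-1$ and $\dot\phi_*(\pi)<0$.

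For $Z$ near $Z_*$, the first instant $\tau(Z)$ at which $\mathbf e^\top e^{Ft}Z=-1$ is therefore a smooth function of $Z$. The map
$$\Pi(Z)=-\big(e^{F\tau(Z)}Z+\mathbf e\big)$$
fixes $Z_*$.

*Stability of the orbit.* The derivative at the fixed point is
$$\Pi'=-\Big(I-\frac{\xi\mathbf e^\top}{\mathbf e^\top\xi}\Big)P,\qquad \xi=PFZ_* .$$
It is singular. Each eigenspace of $P$ contains a nonzero vector orthogonal to $\mathbf e$, so $\pm a$ are eigenvalues of $\Pi'$.

We have $P^2=a^2I$, $\operatorname{tr}P=0$ and $\dot\phi_*(0)+\dot\phi_*(\pi)=-\mathbf e^\top F\mathbf e=0$. Hence
$$\operatorname{tr}\Pi'=a^2\,\frac{\dot\phi_*(0)}{\dot\phi_*(\pi)}=-a^2 .$$
The spectrum of $\Pi'$ is thus $\{0,a,-a,-a^2\}$. In a suitable norm, $\Pi$ maps a small closed ball $\mathcal B$ around $Z_*$ into a strictly smaller concentric ball.

*Passage to the CP-PLL.* Start the loop at $Z\in\mathcal B$, with any reference phase. By (27), for small $T$ there is no overload and no slip until $\phi$ reaches $-1$. This happens at time $\tau(Z)+O(T)$, with $\dot\phi$ negative and bounded away from zero.

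At that instant the two phases agree modulo one, the detector is in state $-1$, and the VCO is the faster signal. A negative slip therefore occurs within time $T$. The state after it is $-\Pi(Z)+O(T)$, uniformly in $Z\in\mathcal B$ and in the reference phase. For small $T$ this state lies in $-\mathcal B$.

In the same way, a trajectory starting in $-\mathcal B$ reaches $\phi=1$ with the reference faster, makes a positive slip, and lands in $\mathcal B$. Slips of alternating signs thus continue forever. ∎
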